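# A Factorial Law for the Topology-Independent Sampling Period of a Second-Order Distributed Target Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order distributed estimator of Ge, Guan, Hu, He and Liao is stable only when its sampling period is below a bound computed from the spectrum of the interaction digraph. This paper asks how small the period must be when the digraph is fixed and rooted at the target, but otherwise unknown. Consider $n$ robots with unit weights between robots, arbitrary weights on links to the target, and gains $\alpha>0$ and $0<\beta<1$. As $n\to\infty$, the supremum of the periods that work on every such digraph is

$$\frac{(J_r+o(1))\,\beta^2}{(e-1)\,\alpha\,\lfloor n/3\rfloor!},\qquad r=n \bmod 3,$$

where $J_0=6$, $J_1=3+\tfrac32\sqrt3$, and $J_2\approx4.897$ is an explicit algebraic number. When the weights between robots lie in $[1,W]$ and each robot has at most $d\ge2$ robot neighbours, the period is determined for all $n\ge3$ up to factors depending only on $\beta$. The main tool is a dimension-free inequality for nonreversible Markov chains: $j$ eigenvalues near $1$ force $j$ disjoint sets with long exit times.

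## 1 Introduction

A team of robots can follow a target that few of them observe, provided that each robot runs an estimator and compares it with those of its neighbours at sampling instants. Ge et al. [1] proposed two distributed controller-estimator algorithms (DCEA) of this kind. In the first-order DCEA the position and velocity estimates both jump. Gains in $(0,1]$ then stabilize the estimator on every rooted digraph and for every sampling period. In the second-order DCEA only the velocity estimate jumps. This keeps the position estimate continuous, but the period must obey a bound involving every eigenvalue of the normalized adjacency matrix. A designer is more likely to know the size of the team than its spectrum. *Which sampling periods work for all digraphs on $n$ robots?*

The effect of nonreal eigenvalues on second-order consensus over a given digraph was identified in [2]. Tegling, Bamieh and Sandberg [3] showed that fixed gains eventually fail on growing families such as directed rings. Gain bounds depending only on the number of agents appear in [4] for first-order dynamics, and unknown undirected topologies are treated in [5]. In spectral graph theory, Aksoy, Chung and Peng [6] found that the stationary probabilities of a simple random walk on a digraph can differ by a factor of order $(n-1)!$. For undirected graphs, Friedman [7] minimized the higher Laplacian eigenvalues, and higher-order Cheeger inequalities [8] relate several small eigenvalues to several disjoint sets. We know of no earlier determination of the worst digraph for a second-order law.

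There are three main contributions.

1. For unit weights between robots and arbitrary target weights, we find the exact asymptotics of the safe period (Theorem 4). Directed rings require a period of order $n^{-2}$, whereas the worst case is of order $1/\lfloor n/3\rfloor!$.
2. For $n\ge3$, weights in $[1,W]$ and degree bound $d\ge2$, we find the order of the safe period uniformly in $n$, $d$ and $W$ (Theorem 3). With unrestricted weights and $0<\beta<1$, a positive safe period exists exactly when $n\le5$.
3. We prove an exit-time analogue of the higher-order Cheeger inequality that needs no reversibility (Theorem 1). It explains the fraction $n/3$: a slowly decaying oscillation needs three disjoint traps, and one of them holds at most a third of the robots.

*Notations:* $\mathrm i=\sqrt{-1}$, $\omega=e^{2\pi\mathrm i/3}$ and $x_+=\max(x,0)$. The spectral radius is $\rho(\cdot)$, and a matrix is Schur if its spectral radius is below $1$. A substochastic matrix is a nonnegative matrix with row sums at most $1$. We write $n=3k+r$ with $r\in\{0,1,2\}$.

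## 2 Problem Formulation and Preliminaries

### 2.1 Estimator Model and Sampling Problem

Node $0$ is the target and $\mathcal I=\{1,\dots,n\}$ is the set of robots. There is a *link* $i\to j$ of weight $w_{ij}>0$ when robot $i$ listens to node $j$. Otherwise $w_{ij}=0$, and always $w_{ii}=0$. Put

$$\varpi_i=\sum_{j=0}^n w_{ij},\qquad \mathcal D=[w_{ij}/\varpi_i]_{i,j\in\mathcal I},\qquad L=I-\mathcal D .$$

In the second-order DCEA, robot $i$ holds estimates $\varepsilon_i,\upsilon_i$ of the target's position $\varepsilon_0$ and velocity $\upsilon_0$. Between samples, $\dot\varepsilon_i=\upsilon_i$ and $\dot\upsilon_i=0$. Every $h$ time units, $\upsilon_i$ jumps by

$$\sum_{j=0}^n\frac{w_{ij}}{\varpi_i}\big[\alpha(\varepsilon_j-\varepsilon_i)+\beta(\upsilon_j-\upsilon_i)\big],\qquad \alpha,\beta>0 .$$

A local PD law makes each robot follow its estimate. The robots do not feed back into the estimator, and our results concern the estimator alone. In each spatial coordinate, the sampled estimation error is driven by the target's acceleration through a linear system with state matrix

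$$\Gamma=\begin{bmatrix} I-\alpha hL & h(I-\beta L)\\ -\alpha L & I-\beta L\end{bmatrix}.$$

Let $d\ge2$ be an integer and let $W\ge1$. We consider fixed digraphs under the following assumptions.

- **(A1)** Every robot has a path of links to the target.
- **(A2)** Every robot listens to at most $d$ robots, with weights in $[1,W]$. The target weights $w_{i0}\ge0$ are arbitrary.

**Definition 1.** The *safe period* $h^*=h^*(n,d,W)$ is the largest $\bar h\ge0$ such that $\Gamma$ is Schur for all $0<h<\bar h$ and all digraphs satisfying (A1) and (A2).

### 2.2 Random Walks and Lemmas

Assumption (A1) gives $\rho(\mathcal D)<1$. For an eigenvalue $\mu=\xi+\mathrm i\eta$ of $L$, write $2/\mu=\theta+\mathrm i\vartheta$. Since $|1-\mu|<1$, we have $\xi>0$ and $\theta>1$. The following criterion is contained in the analysis of [1]. We recall the proof because necessity is needed here.

**Lemma 1.** Under (A1), $\Gamma$ is Schur if and only if every eigenvalue $\mu$ of $L$ satisfies

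$$\alpha h<A(\mu):=\frac{2\beta^2(\theta-\beta)}{\vartheta^2+\beta^2}.$$

*Proof.* Put $a=\alpha h$. Triangularizing $L$ shows that the eigenvalues of $\Gamma$ are the roots of the polynomials

$$\psi_\mu(x)=x^2+[(a+\beta)\mu-2]x+1-\beta\mu .\tag{1}$$

Here $\psi_\mu(1)\ne0$. The substitution $x=(y+1)/(y-1)$ gives $y^2+c_1y+c_0=0$, with $c_1=2\beta/a$ and $c_0=2(\theta+\mathrm i\vartheta-\beta)/a-1$. Since $c_1>0$, both roots lie in the open left half-plane exactly when $c_1^2\,\mathrm{Re}\,c_0>(\mathrm{Im}\,c_0)^2$. This is the inequality $a<A(\mu)$. ∎

Thus $\alpha h^*=(\inf A(\mu))_+$, where the infimum runs over all eigenvalues of all admissible digraphs. Two robots that listen to each other and have a weak target link make $\theta$ arbitrarily close to $1$. Hence $h^*=0$ for $\beta\ge1$ and $n\ge2$, and **we assume $0<\beta<1$ from now on.**

Define

$$J(\mu)=\xi+\xi^3/\eta^2=2\theta/\vartheta^2,$$

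with $J=\infty$ for real $\mu$. This function is positively homogeneous of degree one, and it also governs the continuous-time criterion of [2]. Directly from the definitions,

$$\frac1{J(\mu)}\le\frac{\beta^2}{A(\mu)}=\frac{\theta}{\theta-\beta}\Big(\frac1{J(\mu)}+\frac{\beta^2}{2\theta}\Big)\le\frac1{1-\beta}\Big(\frac1{J(\mu)}+\frac12\Big).\tag{2}$$

Now let $P$ be any substochastic matrix on $\mathcal I$ with $\rho(P)<1$. Let $X_t$ be the Markov chain with transition matrix $P$, with the missing mass sent to an absorbing state $0$. Functions on $\mathcal I$ are extended by $f(0)=0$. For nonempty $B\subseteq\mathcal I$, let $\tau_B$ be the first time the chain is outside $B$. Dynkin's formula reads

$$f(x)=\mathbb E_xf(X_{\tau_B})+\mathbb E_x\sum_{t<\tau_B}\big((I-P)f\big)(X_t),\qquad x\in B.\tag{3}$$

**Definition 2.** Put $T(B)=\max_{x\in B}\mathbb E_x\tau_B$. The *$j$-th trapping time* $T_j$ is the maximum of $\min_l T(B_l)$ over disjoint nonempty sets $B_1,\dots,B_j\subseteq\mathcal I$. We set $T_j=0$ for $j>n$.

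We use two classical results.

**Lemma 2.**

(a) (Dmitriev–Dynkin [9]; see [10, §2].) If $s$ is an eigenvalue of a nonnegative matrix $P$ of order $n\ge3$, then $\mathrm{Re}\,s+|\mathrm{Im}\,s|\tan(\pi/n)\le\rho(P)$.

(b) (John [11].) Let finitely many vectors $u_x$ span $\mathbb R^j$. After an invertible linear change of coordinates, $\|u_x\|_2\le1$ for all $x$, and some probability vector $\nu$ supported on $\{x:\|u_x\|_2=1\}$ satisfies $\sum_x\nu_xu_xu_x^T=I/j$.

## 3 Sampling over an Unknown Topology

### 3.1 Analysis of Slow Modes

In this subsection $P$ is any substochastic matrix of order $n$ with $\rho(P)<1$, and $L=I-P$.

**Theorem 1.** Let $V\subseteq\mathbb R^n$ be an $L$-invariant subspace of dimension $j\ge1$ on which $L$ has eigenvalues $\mu_1,\dots,\mu_j$. If $\sigma>0$ satisfies

$$\sum_{l=1}^j\mathrm{Re}\,\frac{\mu_l}{\sigma+\mu_l}\le\frac1{64j},\tag{4}$$

then $T_j\ge1/(2\sigma)$. In particular, if $L$ has $j$ eigenvalues of modulus at most $\delta$, counted with algebraic multiplicity, then

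$$T_j\ge\frac1{128(j+1)^2\delta}.$$

*Proof.* Choose vectors $u_x\in\mathbb R^j$ so that $V$ consists of the functions $y\mapsto\langle v,u_y\rangle$ with $v\in\mathbb R^j$. Normalize them as in Lemma 2(b). The matrix $R=\sigma(\sigma I+L)^{-1}$ is substochastic and preserves $V$. For $x$ in the support of $\nu$, put

$$f_x(y)=\langle u_x,u_y\rangle,\qquad g_x=Rf_x .$$

Then $|f_x|\le1$, $|g_x|\le1$ and $f_x(x)=1$.

John's identity gives $\sum_x\nu_x(Mf_x)(x)=(\operatorname{tr}M)/j$ for every linear map $M:V\to V$. Taking $M=I-R$ and using (4),

$$\sum_x\nu_x\big(1-g_x(x)\big)\le\frac1{64j^2}.$$

Let $\epsilon=1/(16j)$, and call $x$ *good* if $g_x(x)\ge1-\epsilon/2$. By Markov's inequality, the points that are not good have $\nu$-mass at most $1/(2j)$.

For each $x$ in the support we also have $\sum_y\nu_y\langle u_x,u_y\rangle^2=1/j$. So the points $y$ with $\langle u_x,u_y\rangle^2>1-1/(2j)$ have mass at most $2/(2j-1)$. Since

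$$\frac{2(j-1)}{2j-1}+\frac1{2j}<1,$$

we can successively choose good points $x_1,\dots,x_j$ whose vectors have pairwise inner products at most $\sqrt{1-1/(2j)}\le1-1/(4j)$. For $l\ne m$ it follows that

$$\|g_{x_l}+g_{x_m}\|_\infty\le\|u_{x_l}+u_{x_m}\|_2\le2\sqrt{1-1/(8j)}\le2(1-\epsilon).$$

Hence the sets $B_l=\{y:g_{x_l}(y)>1-\epsilon\}$ are disjoint, and $x_l\in B_l$.

On $B_l$ we have $Lg_{x_l}=\sigma(f_{x_l}-g_{x_l})\le\sigma\epsilon$. Formula (3) at $x_l$ gives

$$1-\epsilon/2\le1-\epsilon+\sigma\epsilon\,T(B_l),$$

so $T(B_l)\ge1/(2\sigma)$.

For the last assertion, the real Schur form provides an invariant subspace of dimension $j'\in\{j,j+1\}$ whose eigenvalues have modulus at most $\delta$. Since $|\mu/(\sigma+\mu)|\le\delta/\sigma$ for these eigenvalues, (4) holds for this subspace with $\sigma=64j'^2\delta$. Finally, $T_j\ge T_{j'}$. ∎

**Theorem 2.** Every nonreal eigenvalue $\mu=\xi+\mathrm i\eta$ of $L$ satisfies

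$$\frac1\xi\le\begin{cases}2000\,T_3,&|\eta|\le24\xi,\\ 5n\,T_4,&|\eta|>24\xi.\end{cases}$$

*Proof.* Let $Lz=\mu z$ with $z\neq0$. By conjugation we may assume $\eta>0$.

Suppose first that $\eta\le24\xi$. The vectors $\mathrm{Re}\,z$, $\mathrm{Im}\,z$ and a Perron vector of $P$ span a three-dimensional invariant subspace. Its eigenvalues are $\mu$, $\bar\mu$ and $1-\rho(P)\le\xi$. We have

$$\mathrm{Re}\frac{\mu}{\sigma+\mu}\le\frac\xi\sigma+\frac{\eta^2}{\sigma^2}.$$

For $\sigma=1000\xi$, the left side of (4) is therefore at most $0.003+2(0.024)^2<1/192$. Theorem 1 gives the first bound.

Suppose next that $\eta>24\xi$. Scale $z$ so that $\|z\|_\infty=z(x)=1$ for some $x$. For $t\ge0$ the matrix $e^{-tL}$ is substochastic, and $(e^{-tL}z)(x)=e^{-t\mu}$. Taking $t=l\pi/(2\eta)$ for $l=0,1,2,3$ shows that $f_l=\mathrm{Re}(\mathrm i^lz)$ has maximum at least $e^{-\pi/16}$.

The four sets $\{f_l>1/\sqrt2\}$ are disjoint, and $|Lf_l|\le|\mu|$. By (3),

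$$|\mu|\,T_4\ge e^{-\pi/16}-1/\sqrt2>1/9 .$$

Lemma 2(a) gives $\xi\ge|\mu|\sin(\pi/n)\ge2|\mu|/n$, and the second bound follows. ∎

### 3.2 Analysis of the Deepest Trap

We return to $P=\mathcal D$. For $j\ge0$ put

$$b_j=W\min(j,d-1),\qquad \Pi_j=\prod_{i=0}^{j-1}(1+b_i).$$

Then $\Pi_0=\Pi_1=1$, and $\Pi_{j+1}\ge2\Pi_j$ for $j\ge1$. Define $H_0=0$ and

$$H_m=\sum_{i=1}^m\Pi_i+W\sum_{j=2}^{\min(m,d)}\ \sum_{i=j}^m\frac{\Pi_i}{\Pi_j},\qquad m\ge1.\tag{5}$$

This sequence is increasing. If $W=1$ and $d\ge m$, then

$$\Pi_m=m!,\qquad H_m=\sum_{1\le j\le i\le m}\frac{i!}{j!}=(e-1+o(1))\,m!\quad(m\to\infty).\tag{6}$$

A *ladder* of length $m$ has robots $1,\dots,m$. Robot $j$ listens to $j+1$ with weight $1$, and to $1,\dots,\min(j-1,d-1)$ with weight $W$. Here $m+1$ stands for a node outside the ladder. Paths with all backward links are also the basis of the extremal graphs in [6].

**Lemma 3.** Assume (A1) and (A2). Let $B$ be a set of $m$ robots, each having a path of robot-to-robot links that leaves $B$. Then $T(B)\le H_m$, and

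$$\Pi_m\le H_m\le6\Pi_m .$$

On a ladder of length $m$, the walk from robot $1$ has mean exit time exactly $H_m$. Its mean number $g_m(j)$ of visits to $j$ before exit is at most $2\Pi_m/\Pi_{j-1}$.

*Proof.* Number $B$ in order of nonincreasing distance from $\mathcal I\setminus B$. Each $j\in B$ then listens to a robot that is later in the order or outside $B$. Let $e_j\ge1$ be the total weight of its links to later or outside nodes, including the target. For $i>j$, the links from $i$ into $\{1,\dots,j\}$ have total weight at most $b_j$.

Fix a starting point. Let $g(j)$ be the mean number of visits to $j$ before $\tau_B$, and put $F_j=g(j)e_j/\varpi_j$. The walk leaves $\{1,\dots,j\}$ at most once more than it enters that set. Therefore

$$F_j\le1+b_j\sum_{i>j}F_i,\qquad g(j)\le(1+b_{j-1})F_j .$$

Both relations are equalities for the ladder started at $1$. By downward induction on $j$, the ladder maximizes every $F_j$ and every $g(j)$.

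For the ladder, the sums $S_j=\sum_{i\ge j}F_i$ satisfy $S_j=1+(1+b_j)S_{j+1}$ with $S_{m+1}=0$. Hence

$$S_j=\sum_{i=j}^m\Pi_i/\Pi_j\le2\Pi_m/\Pi_j .$$

The mean exit time is

$$\sum_j(1+b_{j-1})F_j=S_1+W\sum_{j=2}^{\min(m,d)}S_j=H_m\ge\Pi_m .$$

Finally, $g_m(j)\le(1+b_{j-1})S_j\le2\Pi_m/\Pi_{j-1}$. Summing over $j$ gives $H_m\le6\Pi_m$. ∎

Define polynomials in $\mu$ by $\phi_1=1$ and

$$\phi_{j+1}=(1-\mu)(1+b_{j-1})\phi_j-W\sum_{i=1}^{\min(j-1,d-1)}\phi_i .$$

This recursion is the equation $L\phi=\mu\phi$ at robot $j$ of a ladder.

**Lemma 4.** For $k\ge1$, $0\le j\le k$ and $|\mu|\le4/H_k$,

$$\phi_{j+1}(\mu)=1-\mu H_j+O(k/\Pi_k),$$

with an absolute implied constant.

*Proof.* Formula (3) on the first $j$ robots gives

$$\phi_{j+1}=1-\mu\sum_{i\le j}g_j(i)\phi_i,\qquad \sum_{i\le j}g_j(i)=H_j.\tag{7}$$

Since $|\mu|H_j\le24\Pi_j/\Pi_k$, induction bounds $|\phi_1|,\dots,|\phi_{k+1}|$ by $\prod_{j=1}^k(1+|\mu|H_j)\le e^{48}$. Then (7) gives $\phi_i=1+O(\Pi_{i-1}/\Pi_k)$. Substitute this estimate into (7) and use $g_j(i)\le2\Pi_k/\Pi_{i-1}$. Each of the at most $k$ terms contributes an error $O(1/\Pi_k)$. ∎

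### 3.3 The Safe Period

**Theorem 3.** There are absolute constants $c,C>0$ such that, for all $n\ge3$, $d\ge2$, $W\ge1$, $\alpha>0$ and $0<\beta<1$,

$$\frac{c\,(1-\beta)\beta^2}{\alpha\,\Pi_k}\le h^*(n,d,W)\le\frac{C\beta^2}{\alpha\,\Pi_k},\qquad \Pi_k=\prod_{j=1}^{\lfloor n/3\rfloor-1}\big(1+W\min(j,d-1)\big).$$

The same bounds hold if all target weights are required to be $0$ or $1$.

*Proof. Lower bound.* A nonreal eigenvalue $\mu=\xi+\mathrm i\eta$ of $L$ belongs to the diagonal block of some strongly connected component $\mathcal C$ of the robot digraph. Lemma 3 applies to every nonempty proper subset of $\mathcal C$. Among $j\ge2$ disjoint subsets, one has at most $\lfloor n/j\rfloor$ elements, so the block has $T_j\le H_{\lfloor n/j\rfloor}$. Theorem 2, applied to the block, gives

$$\frac1\xi\le\begin{cases}2000H_k,&|\eta|\le24\xi,\\ 5nH_{\lfloor n/4\rfloor}\le30n\,2^{-(n-8)/12}\,\Pi_k,&|\eta|>24\xi.\end{cases}\tag{8}$$

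The second case can occur only for $n\ge4$, and there we used $k-\lfloor n/4\rfloor\ge(n-8)/12$.

Since $n2^{-(n-8)/12}<11$, both cases give $1/J(\mu)\le1/\xi\le12000\,\Pi_k$. Real eigenvalues have $1/J=0$. The lower bound now follows from (2), with $c=1/12001$.

*Upper bound.* Arrange three ladders of length $k$ in a ring. The last robot of each ladder listens to the first robot of the next ladder and to the target, both with weight $1$. The other $r$ robots listen only to the target.

Assign the value $\omega^a\phi_j(\mu)$ to robot $j$ of ladder $a$, and zero to the other robots. This is an eigenvector of $L$ with eigenvalue $\mu$ whenever

$$\phi_{k+1}(\mu)+(1-\mu)\phi_k(\mu)=\omega.\tag{9}$$

Put $\mu=\lambda/(H_k+H_{k-1})$. By Lemma 4, the left side of (9) equals $2-\lambda+O(k/\Pi_k)$ for $|\lambda|\le4$. Since $\Pi_k\ge2^{k-1}$, the error is below $1/2$ once $\Pi_k$ exceeds an absolute constant. Rouché's theorem then gives a root within distance $1/2$ of $2-\omega$. The function $J$ is bounded on that disc, so $J(\mu)=O(1/\Pi_k)$.

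If $\Pi_k$ is below that constant, use three ladders of length one and let the other robots listen only to the target. The eigenvalue $1-\omega/2$ has $J=35/3=O(1/\Pi_k)$. In either case, (2) gives $\alpha h^*\le\beta^2J(\mu)$. ∎

**Corollary 1.** Let $0<\beta<1$. Suppose that (A1) holds and that the digraph has no three vertex-disjoint directed cycles. Then, whatever the weights, $\Gamma$ is Schur for

$$0<\alpha h\le\frac{(1-\beta)\beta^2}{1+\max(2000n,5n^2)}.$$

A positive period that works for all weighted digraphs on $n$ robots satisfying (A1) exists if and only if $n\le5$.

*Proof.* One of any three disjoint sets contains no cycle, and the walk leaves that set within $n$ steps. Thus $T_4\le T_3\le n$, and the first claim follows from Theorem 2, (2) and Lemma 1.

There are no loops, so three disjoint cycles need six robots. For $n\ge6$ we have $\Pi_k\ge1+W$, and Theorem 3 gives $h^*\to0$ as $W\to\infty$. ∎

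For large teams with large degrees, the constant can be found exactly. Put

$$J_0=6,\qquad J_1=3+\frac{3\sqrt3}2,\qquad J_2=\min_{\xi>3/4}\Big(\xi+\frac{4\xi^3}{4\xi-3}\Big)\approx4.897 .$$

The next theorem is proved in Appendix A.

**Theorem 4.** Fix $\alpha>0$ and $0<\beta<1$. As $n=3k+r$ and $d$ both tend to infinity,

$$h^*(n,d,W)=(J_r+o(1))\frac{\beta^2}{\alpha H_k}$$

uniformly in $W\ge1$. In particular, by (6), for unit weights between robots and no degree bound,

$$h^*(n,n-1,1)=\frac{(J_r+o(1))\,\beta^2}{(e-1)\,\alpha\,\lfloor n/3\rfloor!}.$$

**Remark 1.** For $r=1,2$, the proof gives the same constants when the target weights must be $0$ or $1$. For $r=0$, the extremal construction uses a weak target link. With unit target weights and $r=0$, Theorem 3 gives the order, but we do not determine the constant.

**Remark 2.** Stability depends on $\alpha$ and $h$ only through their product, so $h$ may be kept large by reducing $\alpha$. The cost then appears in the convergence rate. If $1-y_1$ and $1-y_2$ are the roots of (1), then $1/y_1+1/y_2=1+\beta/(\alpha h)$. Hence $\rho(\Gamma)\ge1-2\alpha h/\beta$. A tuning that is safe for the whole class therefore has $\rho(\Gamma)\ge1-2C\beta/\Pi_k$ on *every* digraph, even one in which all robots observe the target.

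**Remark 3.** Letting the target weights tend to zero in (8) gives a statement about graphs alone. Every nonreal eigenvalue $s$ of the simple random walk on a strongly connected loopless digraph with $n$ vertices satisfies

$$1-\mathrm{Re}\,s\ge\frac1{12000\,\lfloor n/3\rfloor!}.$$

The digraphs in Appendix A.1 attain this order.

## 4 Illustrative Examples

We use the gains $\alpha=1.1$ and $\beta=0.9$ of [1]. The six-robot network simulated there is stable for $h<0.4938$.

**Example 1.** Take the ring from the proof of Theorem 3 with six robots. With $s=1-\mu$, equation (9) becomes

$$s^2=\frac{W+\omega}{W+2}.$$

For $W=100$, one root has $\theta\approx144.7$ and $|\vartheta|\approx50.5$. Lemma 1 then requires $h<0.084$. The period $h=0.1$ used in [1] is therefore unstable on another network of the same size.

**Example 2.** Take $30$ robots with unit weights between them. On a directed cycle with a vanishing target weight, the limiting bound of Lemma 1 is

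$$h<\frac{2\beta^2(1-\beta)}{\alpha\,(\cot^2(\pi/30)+\beta^2)}\approx1.6\times10^{-3}.$$

The same formula with $n$ in place of $30$ shows that the order $n^{-2}$ in Corollary 1 cannot be improved. For comparison, $H_{10}=6\,938\,270$, so the leading term $6\beta^2/(\alpha H_{10})$ in Theorem 4 is about $6.4\times10^{-7}$.

## 5 Conclusion

Under (A1) and (A2), and for $0<\beta<1$, the safe period of the second-order DCEA is set by the deepest trap that can be built from a third of the robots. Its order is known uniformly in the team size, the degree bound and the weight ratio. Its leading constant is known when the size and the degree bound both grow. In that regime a ring of three ladders is asymptotically the worst network, and the one or two leftover robots change the constant.

## Appendix A. Proof of Theorem 4

Consider any sequence of parameters with $n,d\to\infty$, $r$ fixed and $W\ge1$ arbitrary. By Lemma 3,

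$$H_{k-1}/H_k\le6/(1+b_{k-1})\to0,\qquad k/\Pi_k\to0.\tag{10}$$

Define

$$E_0(\xi)=3(\xi-1)^2,\qquad E_1(\xi)=(\xi-1)(3-\xi),\qquad E_2(\xi)=\xi-\tfrac34$$

on the intervals $I_0=I_1=(1,\tfrac32]$ and $I_2=(\tfrac34,\tfrac32]$. Then

$$J_r=\min_{\xi\in I_r}\big(\xi+\xi^3/E_r(\xi)\big).\tag{11}$$

The minimizers $\xi_r$ are found as follows.

- For $r=0$ the function is decreasing, so $\xi_0=3/2$.
- For $r=1$ the inequality $\xi+\xi^3/E_1(\xi)\ge J_1$ reads $(4+J_1)\xi^2-(3+4J_1)\xi+3J_1\ge0$. This quadratic has a double root at $\xi_1\approx1.323$.
- For $r=2$ the derivative has the sign of $32\xi^3-20\xi^2-24\xi+9$. The only zero of this cubic above $3/4$ is $\xi_2\approx1.079$.

### A.1 Upper Bound

Choose

$$(p_1,p_2,p_3)=\begin{cases}(1,1,1),&r=0,\\(2\xi_1-2,\,1,\,1),&r=1,\\(\xi_2-\frac12,\,\xi_2-\frac12,\,1),&r=2.\end{cases}$$

Take three ladders of length $k$, indexed modulo $3$, initially without target links. Put $M=\min(k,d)$.

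If $p_a=1$, ladder $a$ exits to the first robot of ladder $a+1$. If $p_a<1$, it exits to an extra robot. That robot listens with unit weights to the first $\lceil p_aM\rceil$ robots of ladder $a+1$ and to the first $M-\lceil p_aM\rceil$ robots of ladder $a$. The resulting digraph is strongly connected, has $3k+r$ robots and satisfies (A2).

Put $\mu=\lambda/H_k$. Assign the value $c_a\phi_j(\mu)$ to robot $j$ of ladder $a$, and $c_a\phi_{k+1}(\mu)$ to its extra robot if it has one. All but three of the eigenvalue equations hold automatically.

By Lemma 4 and (10), $\phi_j=1+o(1)$ uniformly for $j\le k$, and $\phi_{k+1}=1-\lambda+o(1)$. The three remaining equations are therefore

$$(p_a-\lambda+o(1))\,c_a=(p_a+o(1))\,c_{a+1},\qquad a=1,2,3.$$

Their coefficients are polynomials in $\lambda$, and the errors are uniform for $|\lambda|\le4$. The determinant tends to $\prod_a(p_a-\lambda)-\prod_ap_a$, whose roots are $0$ and $\xi_r\pm\mathrm i\sqrt{E_r(\xi_r)}$. Hurwitz's theorem gives an eigenvalue with $H_kJ(\mu)\to J_r$.

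Adding one sufficiently weak target link ensures (A1) and preserves this limit, by continuity of eigenvalues. If $r\ge1$, we may instead give an extra robot a unit target link. This changes its total weight from $M$ to $M+1$ and leaves the limiting equations unchanged.

By (2), $\limsup\alpha h^*H_k/\beta^2\le J_r$.

### A.2 Lower Bound

Suppose that along a subsequence there are admissible digraphs and eigenvalues $\mu$ with

$$H_kA(\mu)/\beta^2\to J^*<J_r .$$

We pass to further subsequences without comment.

By (2), $\mathrm{Re}\,\mu\le J(\mu)=O(1/H_k)$. So $\mu$ is nonreal, and the second case of (8) is eventually impossible. The first case gives $|\mathrm{Im}\,\mu|\le24\,\mathrm{Re}\,\mu$ and $H_k\,\mathrm{Re}\,\mu\ge1/2000$. Hence $\theta\to\infty$, and the identity in (2) gives $H_kJ(\mu)\to J^*$. We may therefore assume that

$$H_k\mu\to\lambda=\xi+\mathrm i\eta,\qquad \xi>0,\quad\eta\ne0,\quad J(\lambda)=J^* .$$

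From here on, $\xi$ and $\eta$ refer to $\lambda$.

**Step 1: the eigenvector concentrates at the vertices of a triangle.** Let $\mathcal C$ be a strongly connected component whose block has eigenvalue $\mu$. Let $z$ be an eigenvector of that block with $\|z\|_\infty=1$, and set $z=0$ outside $\mathcal C$. Following the idea of [9], consider the polygon $\operatorname{conv}(\{0\}\cup z(\mathcal C))$. The semigroup generated by the block of $-L$ is substochastic, so this polygon is invariant under multiplication by $e^{-t\mu}$ for $t\ge0$.

By Blaschke's selection theorem [12], the polygons converge in the Hausdorff metric to a compact convex set $K$. This set contains a point of modulus one, and $e^{-t\lambda}K\subseteq K$ for $t\ge0$. Since $\eta\ne0$, the origin is an interior point of $K$.

Let $v$ be an exposed point of $K$. Choose a real linear functional $\ell$ whose maximum on $K$ equals $1$ and is attained only at $v$. For fixed $0<\epsilon<1/2$, put

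$$B=\{x\in\mathcal C:\ell(z(x))>1-2\epsilon\}.$$

Eventually $B$ contains a point with $\ell(z(x))>1-\epsilon$. It is also a proper subset of $\mathcal C$, because $\ell$ takes negative values on $K$. Formula (3) gives $\epsilon\le\|\ell\|\,|\mu|\,T(B)$. By (10), eventually $T(B)>H_{k-1}$, so Lemma 3 forces $|B|\ge k$. Since $\epsilon$ is arbitrary, there are sets of $k$ robots whose values converge uniformly to $v$.

Eventually $n<4k$, so $K$ has at most three exposed points. A compact convex set is the closed convex hull of its exposed points, by Straszewicz's theorem [12]. Hence $K$ is a triangle.

Let $v_1,v_2,v_3$ be its vertices, and let $B_1,B_2,B_3$ be the corresponding disjoint sets of $k$ robots. The values of the remaining $r'\le r$ robots of $\mathcal C$ converge to points $y_1,\dots,y_{r'}\in K$.

**Step 2: a matrix of order three.** Let $K_a$ be the convex hull of $0$, the points $y_l$, and the two vertices other than $v_a$. Apply (3) to $z$ on $B_a$. Since $T(B_a)\le H_k$, passing to the limit gives

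$$(1-t_a\lambda)v_a\in K_a\quad\text{for some }t_a\in[0,1].$$

Since $e^{-t\lambda}v_a\in K$ for $t\ge0$, the ray $(1-t\lambda)v_a$ meets the side opposite $v_a$ at some $t=t_a'>0$. There are two cases.

- If $t_a'>1$, convexity gives $(1-\lambda)v_a\in K_a$.
- If $t_a'\le1$, then $(1-\lambda)v_a$ equals $(1-1/t_a')v_a$ plus $1/t_a'$ times a point of the opposite side.

Let $Z$ be the nonnegative $r'\times3$ matrix of barycentric coordinates of the points $y_l$. With $v=(v_1,v_2,v_3)^T$, the two cases give

$$Qv=(1-\lambda)v,\qquad Q=N+UZ .$$

Here $U$ is a nonnegative $3\times r'$ matrix, the off-diagonal entries of $N$ are nonnegative, and the row sums of $Q$ are at most $1$. Moreover $N_{aa}\le0$, and row $a$ of $U$ vanishes whenever $N_{aa}<0$.

Apply the Perron–Frobenius theorem to $Q$ plus a large multiple of $I$. It shows that the eigenvalues of $Q$ are

$$1-\lambda,\qquad1-\bar\lambda,\qquad1-\xi+u,\quad\text{with }0\le u\le\xi.\tag{12}$$

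**Step 3: a trace inequality.** The following argument is a variant of the Johnson–Loewy–London inequality; see [10, §3]. Let $S=\{a:Q_{aa}>0\}$. By the structure of $N$ and $U$,

$$p:=\sum_{a\in S}Q_{aa}=\operatorname{tr}(UZ),\qquad \operatorname{tr}Q^2\ge\sum_{a\notin S}Q_{aa}^2+\operatorname{tr}\big((UZ)^2\big).$$

If $r=0$, then $S$ is empty. If $r\ge1$, the matrix $ZU$ is nonnegative and has order at most $r$, so

$$\operatorname{tr}\big((UZ)^2\big)=\operatorname{tr}\big((ZU)^2\big)\ge p^2/r .$$

Let $q\in\mathbb R^3$ be the diagonal of $Q$ if $|S|\le r$. Otherwise, obtain $q$ from that diagonal by replacing the entries indexed by $S$ with $r$ copies of $p/r$ and zeros. In both cases $q$ has at most $r$ positive entries, and

$$\sum_a q_a=\operatorname{tr}Q,\qquad \sum_a q_a^2\le\operatorname{tr}Q^2 .$$

By (12), $\operatorname{tr}Q=u+3-3\xi$ and

$$0\le\sum_aq_a^2-\tfrac13(\operatorname{tr}Q)^2\le\tfrac23u^2-2\eta^2.\tag{13}$$

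In particular $3\eta^2\le u^2\le\xi^2$, so $J(\lambda)\ge4\xi$. Since $J^*<J_r\le6$, we have $\xi<3/2$.

If $r=0$, then $\operatorname{tr}Q\le0$, so $u\le3\xi-3$. Hence $\xi\in I_0$ and $\eta^2\le E_0(\xi)$.

If $r\ge1$, the Cauchy–Schwarz inequality on the positive entries of $q$ gives $\sum_aq_a^2\ge(\operatorname{tr}Q)_+^2/r$. Together with (13), this yields

$$0<3\eta^2\le u^2-\frac{3-r}{2r}\,(u+3-3\xi)_+^2 .$$

For $r=1,2$ we have $(3-r)/(2r)=1/r^2$. The right side is therefore the product of the two factors $u\pm(u+3-3\xi)_+/r$. Both are positive and nondecreasing in $u$, so we may replace $u$ by $\xi$. This gives $0<\eta^2\le E_r(\xi)$, and hence $\xi\in I_r$.

In every case, (11) gives $J^*=\xi+\xi^3/\eta^2\ge J_r$, a contradiction. The sequence of parameters was arbitrary, so the convergence is uniform in $W$. ∎

## References

[1] M.-F. Ge, Z.-H. Guan, B. Hu, D.-X. He, R.-Q. Liao, Distributed controller-estimator for target tracking of networked robotic systems under sampled interaction, arXiv:1605.08542, 2016.

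[2] W. Yu, G. Chen, M. Cao, Some necessary and sufficient conditions for second-order consensus in multi-agent dynamical systems, *Automatica* 46 (2010).

[3] E. Tegling, B. Bamieh, H. Sandberg, Scale fragilities in localized consensus dynamics, arXiv:2203.11708.

[4] P. J. McCarthy, C. Nielsen, Local synchronization of sampled-data systems on Lie groups, arXiv:1702.08524.

[5] R. Cepeda-Gomez, T. Jeinsch, W. Drewelow, The most exigent eigenvalue: guaranteeing consensus under an unknown communication topology and time delays, arXiv:1508.06851.

[6] S. Aksoy, F. Chung, X. Peng, Extreme values of the stationary distribution of random walks on directed graphs, *Adv. Appl. Math.* 81 (2016).

[7] J. Friedman, Minimum higher eigenvalues of Laplacians on graphs, *Duke Math. J.* 83 (1996).

[8] J. R. Lee, S. Oveis Gharan, L. Trevisan, Multiway spectral partitioning and higher-order Cheeger inequalities, *J. ACM* 61 (2014).

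[9] N. Dmitriev, E. Dynkin, On characteristic roots of stochastic matrices, *Izv. Akad. Nauk SSSR Ser. Mat.* 10 (1946), 167–184.

[10] C. R. Johnson, C. Marijuán, P. Paparella, M. Pisonero, The NIEP, arXiv:1703.10992.

[11] F. John, Extremum problems with inequalities as subsidiary conditions, in *Studies and Essays Presented to R. Courant*, Interscience, 1948.

[12] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.
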